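\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}
\newcommand{\wmin}{w_{\min}}
\newcommand{\wmax}{w_{\max}}
\newcommand{\Bmax}{B_{\max}}
\newcommand{\one}{\mathbf 1}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\LARGE Thresholds for Entrainment of Dense Oscillator Networks by Spike-timing-dependent Plasticity}

\bigskip
{\bf Abstract}
\end{center}

Simulations by Masuda and Kori suggest that spike-timing-dependent plasticity (STDP) lets a pacemaker entrain a network whose initial synapses are far too weak for locking. We prove this for dense, well-connected networks of identical phase oscillators and determine the size of the effect. We assume a large network, slow learning, small relative detuning, a positive lower bound on the weights, and initial phases within a half circle. If potentiation and depression are balanced, STDP achieves entrainment from any initial weights whenever some admissible weights do so with a margin. The unbalanced cases are solved for layered networks with equal initial weights, in which the threshold for frozen synapses can grow exponentially with depth. With an excess of depression, an explicit initial weight that is independent of depth suffices, provided that the lower bound is small enough for the given architecture and the upper bound permits locking. This constant is asymptotically sharp. If the lower bound is instead small but fixed, the threshold of a deep chain of layers grows at half the exponential rate of the frozen threshold. With an excess of potentiation or a symmetric learning window, the maximal weight must still grow at the full rate.

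\bigskip
Keywords: spike-timing-dependent plasticity, entrainment, pacemaker, feedforward networks

\section{Introduction}

Under spike-timing-dependent plasticity (STDP), a synapse undergoes long-term potentiation (LTP) if the presynaptic spike comes first and long-term depression (LTD) if it comes second (Markram et al., 1997; Bi and Poo, 1998). The rule involves only two neurons at a time. It is therefore not clear whether it can bring a whole recurrent network to follow the rhythm of a single pacemaker.

With frozen synapses, such entrainment is costly. Simulations and approximate calculations show that the necessary coupling in random directed networks increases exponentially with the depth of the network, as seen from the pacemaker (Kori and Mikhailov, 2004, 2006). The threshold is roughly the inverse of a centrality measure called influence (Masuda et al., 2009).

Masuda and Kori (2007) discovered that STDP can remove most of this cost. In a random network of 100 elements, it lowered the critical initial coupling from about 100.7 to about 0.9. They derived the threshold for two neurons. Their evidence for larger networks is numerical, as is that of Takahashi et al.\ (2009) for heterogeneous neurons. Other studies address the removal of loops by STDP (Kozloski and Cecchi, 2008) and locked states under conservation of the total weight (Picallo and Riecke, 2011). Convergence theorems are available for Kuramoto networks with smooth adaptation rules (Ha et al., 2016; Gushchin et al., 2016; Yoon and Kuehn, 2026). To our knowledge, the dependence of the STDP threshold on the size and depth of a network has not been determined.

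There is reason to doubt that the gain survives in deep networks. Before entrainment, the network slips against the pacemaker, and the firing order of two neurons is reversed twice in every beat. The bias in favor of the causal order can be exponentially small in the depth. If LTD exceeds LTP, forward synapses then decay along with backward ones.

In the present work, we follow the spike-based model from the slipping state to infinite time, under assumptions (A1)--(A4) below. The networks are dense, the oscillators are identical, and each weight lies in an interval $[\wmin,\wmax]$ with $\wmin>0$. Let $w_c$ be the threshold weight for frozen synapses and $B_*$ the STDP threshold for two neurons. We prove the following.

\begin{itemize}
\item For any well-connected architecture, balanced STDP entrains the network from all initial weights, provided that some admissible weights lock it with a margin. Under the same proviso and an excess of LTD, a common initial weight above $B_*w_c$ suffices (Theorem~\ref{th:general}).
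\item In layered networks, an excess of LTD allows a much larger gain. If $\wmax$ exceeds the detuning and $\wmin$ is small enough for the architecture, any common initial weight above an explicit constant $w_*$ suffices, however large $w_c$ is. The constant is sharp when $w_c$ is large compared with the depth. For fixed $\wmin<B_*$, the threshold of a deep chain is of order $\sqrt{w_c}$, up to the square root of the depth (Theorem~\ref{th:ltd}).
\item With an excess of LTP, a layered network with equal initial weights is not entrained unless $\wmax$ is at least of order $w_c$ divided by the depth. A symmetric learning window requires $\wmax$ to be essentially $w_c$ or more (Theorem~\ref{th:ltp}).
\end{itemize}

Section~\ref{sec:model} gives the model, and section~\ref{sec:small} collects facts about two neurons. We reduce the dynamics of large networks in section~\ref{sec:reduction}. Arbitrary architectures are treated in section~\ref{sec:general} and layered ones in section~\ref{sec:layered}.

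\section{Model}\label{sec:model}

A pacemaker, labeled $0$, and $n$ oscillators are placed on a directed graph with edge set $E$. Their phases, taken as real numbers, obey
\begin{equation}
\dot\phi_0=\Omega,\qquad
\dot\phi_i=\omega+\sum_{j:(j,i)\in E}w_{ji}\sin(\phi_j-\phi_i).
\end{equation}
Time is scaled so that $\Omega-\omega=1$. The weight $w_{ji}$ is $g_{ji}/\langle k\rangle$ in the notation of Masuda and Kori (2007), where $\langle k\rangle$ is the mean degree.

Let $S$ be the set of oscillators postsynaptic to the pacemaker, and put $b_i=w_{0i}$. Absent synapses have weight zero, and from now on sums run over oscillators only. The lags $\theta_i=\phi_0-\phi_i$ satisfy
\begin{equation}\label{eq:theta}
\dot\theta_i=1-b_i\sin\theta_i-\sum_jw_{ji}\sin(\theta_i-\theta_j).
\end{equation}
The network is \emph{entrained} if all $\theta_i(t)$ are bounded for $t\ge0$, which implies frequency synchrony with the pacemaker. It \emph{slips} if $\liminf_{t\to\infty}\theta_i(t)/t>0$ for all $i$.

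A neuron fires when its phase first reaches each multiple of $2\pi$ above its initial value. Each pair of a presynaptic and a postsynaptic spike with $|t_{post}-t_{pre}|<\pi/\Omega$ changes the weight, at the later of the two times, by
\begin{equation}\label{eq:rule}
\frac{2\pi\epsilon}{\Omega}\,W\bigl(\Omega(t_{post}-t_{pre})\bigr),\qquad
W(x)=(\sgn x-\lambda)e^{-|x|/\tau}\quad(0<|x|<\pi).
\end{equation}
We set $W(0)=W(\pi)=0$ and extend $W$ periodically. After each update, the weight is projected onto $[\wmin,\wmax]$. We write $\mathcal P$ for this projection and call weights in this interval admissible.

The parameter $\lambda\in(-1,1)$ equals $(A^--A^+)/(A^-+A^+)$, where $A^+$ and $A^-$ are the amplitudes of LTP and LTD. Thus $\lambda>0$ means an excess of LTD. Masuda and Kori simulated $\lambda=1/19$ and $\tau=\pi/3$, and their analysis also neglects spike pairs more than half a period apart.

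We make the following assumptions throughout.
\begin{itemize}
\item[(A1)] The network is dense and well connected. That is, for fixed $\alpha>0$ and $d\ge1$, we have $|S|\ge\alpha n$, and every oscillator has at least $\alpha n$ presynaptic oscillators. Moreover, for all oscillators $j\ne i$, there is $m\le d$ such that at least $\alpha n^{m-1}$ directed walks of length $m$ lead from $j$ to $i$ through oscillators.
\item[(A2)] The bounds satisfy $0<\wmin<\wmax$.
\item[(A3)] The initial phases $\phi_1,\dots,\phi_n$ lie in an interval of fixed length $D<\pi$. The phase of the pacemaker is arbitrary.
\item[(A4)] Given all other parameters, $n$ and $\Omega$ are sufficiently large and $\epsilon>0$ is sufficiently small. No relation among these three is required.
\end{itemize}
The symbol $o(1)$ refers to the limit $n,\Omega\to\infty$, $\epsilon\to0$. It is uniform in time, in the neurons, and in the initial condition. Positive constants $c$ and $C$ depend only on the fixed parameters and may change from line to line.

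\section{Analysis of One Pacemaker and One Oscillator}\label{sec:small}

A single oscillator coupled to the pacemaker with strength $B$ has a lag $\psi$ obeying $\dot\psi=1-B\sin\psi$. For $0\le B<1$, its invariant distribution on the circle is
\[
\mu_B(d\psi)=\frac{\sqrt{1-B^2}}{2\pi(1-B\sin\psi)}\,d\psi .
\]
As $B\to1$, it tends to the point mass $\mu_1$ at $\pi/2$. We define two continuous functions on $[0,1]$ and a constant:
\begin{gather*}
H(B)=\int W\,d\mu_B,\qquad
\beta(B)=\int\sgn(\sin\psi)\,d\mu_B=\frac2\pi\arcsin B,\\
\kappa=\frac1\pi\int_0^\pi e^{-x/\tau}dx\in(0,1).
\end{gather*}
Here $H$ is the mean drift of the synapse, and $\beta$ is the bias in the firing order. Note that $2B/\pi\le\beta(B)\le B$ on $[0,1]$. For $B>1$, we set $\beta(B)=1$ and $H(B)=(1-\lambda)e^{-\pi/\tau}$. The latter is a lower bound of $W$ on $(0,\pi)$.

\begin{lemma}\label{lem:H}
If $\lambda<0$, then $H>0$. If $0\le\lambda<1$, there is $B_*\in[0,1)$ such that $H(B)$ has the sign of $B-B_*$, and $B_*=0$ exactly when $\lambda=0$. In this case we also have
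\[
\beta(B)>\lambda\quad(B>B_*),\qquad H(B)\ge H(0)=-\lambda\kappa\quad(B\ge0).
\]
\end{lemma}

The number $B_*$ is the two-neuron threshold of Masuda and Kori (2007).

\begin{proof}
The claims for $B\ge1$ are immediate. For $B<1$,
\[
H(B)=\frac{\sqrt{1-B^2}}{2\pi}\int_0^\pi e^{-x/\tau}
\left(\frac{1-\lambda}{1-B\sin x}-\frac{1+\lambda}{1+B\sin x}\right)dx .
\]
The integral increases strictly from $-2\pi\lambda\kappa$ to $+\infty$. This proves the statements about the sign of $H$.

Let $m(x)=\sqrt{1-B^2}/[\pi(1-B^2\sin^2x)]$, which is a probability density on $(0,\pi)$. Let $Q(x)=(e^{-x/\tau}+e^{-(\pi-x)/\tau})/2$. By symmetry about $\pi/2$,
\[
H(B)=\int_0^\pi Q\,(B\sin x-\lambda)\,m\,dx,\qquad
\beta(B)-\lambda=\int_0^\pi(B\sin x-\lambda)\,m\,dx .
\]
As functions of $\sin x$, $Q$ is decreasing, whereas $m$ and $B\sin x-\lambda$ are nondecreasing. Chebyshev's correlation inequality therefore gives
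\[
H(B)\le(\beta(B)-\lambda)\int_0^\pi Qm\,dx,\qquad \int_0^\pi Qm\,dx\le\kappa .
\]
The first inequality shows that $H>0$ implies $\beta>\lambda$. The second gives $H\ge-\lambda\int Qm\ge-\lambda\kappa$.
\end{proof}

\section{Reduction of Large Networks}\label{sec:reduction}

\subsection{Collective Coupling}

For given weights, define the Laplacian $M$ by $(Mx)_i=\sum_jw_{ji}(x_i-x_j)$. Then $-M$ generates a random walk that jumps from $i$ to a presynaptic oscillator $j$ at rate $w_{ji}$. Let $u$ be its stationary distribution, which is the influence of Masuda et al.\ (2009). We define the \emph{collective coupling} $B$ and a vector $v$ by
\begin{equation}\label{eq:poisson}
B=\sum_iu_ib_i,\qquad (Mv)_i=b_i-B,\qquad\sum_iu_iv_i=0 .
\end{equation}
Let $\Bmax$ be the maximum of $B$ over all admissible weights. We write $\osc x=\max_ix_i-\min_ix_i$ and $\one=(1,\dots,1)$.

\begin{lemma}\label{lem:mix}
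Fix $a>0$, and let $M(t)$ have measurable weights in $[a,\wmax]$ on all synapses between oscillators. There is a fixed $\gamma\in(0,1)$ such that every solution of $\dot x=-M(t)x+y(t)+z(t)\one$ satisfies
\begin{equation}\label{eq:mix}
\osc x(t)\le(1-\gamma)^{\lfloor n(t-t_0)\rfloor}\osc x(t_0)+\frac{2}{\gamma n}\sup_{[t_0,t]}\|y\|_\infty .
\end{equation}
For all admissible weights, $c/n\le u_i\le C/n$ and $\osc x\le C\|Mx\|_\infty/n$ for every $x$. In particular, $\|v\|_\infty\le C/n$.
\end{lemma}

\begin{proof}
The propagator of $\dot x=-M(t)x$ is a stochastic matrix, and all total jump rates are at most $n\wmax$. Over a time $1/n$, each walk of length $m$ from $j$ to $i$ contributes at least $e^{-\wmax}(a/n)^m/m!$ to the entry $(i,j)$. The diagonal entries are at least $e^{-\wmax}$. By (A1), all entries are at least $\gamma/n$ for a fixed $\gamma$. Such a matrix contracts $\osc$ by the factor $1-\gamma$, so variation of constants gives (\ref{eq:mix}).

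Applying (\ref{eq:mix}) to a constant solution with $y=Mx$ gives the bound on $\osc x$. Stationarity under the propagator gives $u_i\ge\gamma/n$. Finally, $u_j\sum_kw_{kj}=\sum_iu_iw_{ji}\le\wmax$, so that $u_j\le\wmax/(\alpha n\wmin)$.
\end{proof}

If primes denote the quantities for a second set of admissible weights, then
\begin{equation}\label{eq:diff}
B'-B=\sum_iu_i'\Bigl[b_i'-b_i+\sum_j(w_{ji}'-w_{ji})(v_j-v_i)\Bigr].
\end{equation}
Indeed, $u'M'=0$ and (\ref{eq:poisson}) give $\sum_iu_i'b_i=B+u'(M-M')v$. This is the performance difference formula that underlies policy iteration in Markov decision theory (Howard, 1960; Cao, 2007). It shows in particular that $|B'-B|$ is at most $C$ times the largest change in a weight.

\subsection{Phase Dynamics}

We divide $[1,\infty)$ into \emph{epochs} of length $T=\epsilon^{-1/2}$ and put $\sigma=\epsilon T=\sqrt\epsilon$. Epochs are labeled by the slow time $s=0,\sigma,2\sigma,\dots$. Within an epoch, $M$, $u$, $v$, and $B$ refer to the weights at its beginning, and the collective lag is $\psi=\sum_iu_i\theta_i$. The first formula below is a version of the collective-phase reduction (Kori et al., 2009).

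\begin{lemma}\label{lem:phase}
For $t\ge1/2$, we have $\osc\theta\le C/n$ and $|\dot\theta_i|\le C$. Each weight changes by $O(\epsilon)$ during $[0,1]$ and by $O(\sigma)$ during an epoch. In each epoch,
\begin{equation}\label{eq:psi}
\dot\psi=1-B\sin\psi+o(1),
\end{equation}
and, after its first unit of time,
\begin{equation}\label{eq:order}
\theta_i-\theta_j=(v_j-v_i)\sin\psi+o(1/n).
\end{equation}
\end{lemma}

\begin{proof}
Let $D_1=(D+\pi)/2$. As long as $\osc\theta\le D_1$, we can write $w_{ji}\sin(\theta_i-\theta_j)=\tilde w_{ji}(t)(\theta_i-\theta_j)$ with $\tilde w_{ji}\in[\wmin\sin D_1/D_1,\wmax]$. Then (\ref{eq:mix}) gives $\osc\theta\le D+C/n<D_1$. Hence this representation holds for all time. It yields $\osc\theta\le C/n$ for $t\ge1/2$, and (\ref{eq:theta}) then bounds $\dot\theta_i$.

Because $\osc\theta<\pi$, the largest and smallest lags move outward at speed at most $1+\wmax$. Each neuron therefore fires a bounded number of times in any interval of length $2\pi/\Omega$. This bounds the changes in the weights.

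Within an epoch, we may now freeze the weights in (\ref{eq:theta}), replace $\sin\theta_i$ by $\sin\psi$, and linearize the mutual coupling. The total error is $O(\sigma+1/n)$, so
\[
\dot\theta_i=1-b_i\sin\psi-(M\theta)_i+o(1).
\]
Multiplying by $u_i$ and summing gives (\ref{eq:psi}). By (\ref{eq:poisson}) and $\|v\|_\infty\le C/n$, the vector $x=\theta+v\sin\psi$ satisfies
\[
\dot x=-Mx+(1-B\sin\psi)\one+o(1).
\]
Now (\ref{eq:mix}) gives $\osc x=o(1/n)$ after one unit of time, which is (\ref{eq:order}).
\end{proof}

\begin{corollary}\label{cor:lock}
Fix $\eta>0$. If $B\ge1+\eta$ in all sufficiently late epochs, the network is entrained. If $B\le1-\eta$ in all sufficiently late epochs, it slips.
\end{corollary}

\begin{proof}
The redefinition of $\psi$ between epochs changes it by $O(1/n)$. In the second case, $\psi$ gains at least $\eta T/2$ per epoch, so the network slips. In the first case, there is a fixed $\xi>0$ such that $\dot\psi\le-\eta/2$ within $\xi$ of $\pi/2$ and $\dot\psi\ge1/2$ within $\xi$ of $0$, modulo $2\pi$. Let $N$ be a positive integer. If $\psi$ starts an epoch in $[-2\pi N,2\pi N+\pi/2]$, it stays there and ends the epoch at distance at least $\xi$ from both endpoints. It thus starts the next epoch in the same interval.
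\end{proof}

These arguments also apply to frozen synapses. If all weights are equal, $u$ does not depend on their common value. The frozen threshold for that value is therefore asymptotically
\begin{equation}\label{eq:wc}
w_c=\Bigl(\sum_{i\in S}u_i\Bigr)^{-1},\qquad\text{with $u$ evaluated at equal weights.}
\end{equation}

\subsection{Synaptic Dynamics}

\begin{lemma}\label{lem:syn}
Fix $\delta>0$, and let primes denote the weights at the end of an epoch. Every synapse between oscillators with $|v_j-v_i|\ge\delta/n$ satisfies
\begin{equation}\label{eq:wstep}
w_{ji}'=\mathcal P\bigl(w_{ji}+\sigma[\beta(B)\sgn(v_j-v_i)-\lambda]\bigr)+o(\sigma).
\end{equation}
If $B\le1$, every $i\in S$ satisfies
\begin{equation}\label{eq:bstep}
b_i'=\mathcal P\bigl(b_i+\sigma H(B)\bigr)+o(\sigma).
\end{equation}
If $B>1$, then (\ref{eq:bstep}) holds with $\ge$ in place of equality.
\end{lemma}

\begin{proof}
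We first evaluate single updates. Since $\dot\phi_i=\Omega+O(1)$, interspike intervals are $(2\pi/\Omega)(1+o(1))$. A spike of $i$ at time $t$ is paired with exactly one spike of a presynaptic oscillator $j$, and for this pair
\[
\Omega(t_{post}-t_{pre})=(\theta_i(t)-\theta_j(t))(1+o(1)).
\]
If $\theta_i(t)\ne\theta_j(t)$, the increment is $(2\pi\epsilon/\Omega)[\sgn(\theta_i-\theta_j)-\lambda+o(1)]$. The increment of $b_i$ associated with the same spike is exactly $(2\pi\epsilon/\Omega)W(\theta_i(t))$.

Next we average. Let $I$ be a subinterval of the epoch with $|I|\ge\sqrt T$, and let $\mu$ be the empirical distribution of $\psi$ modulo $2\pi$ at the spikes of $i$ in $I$. For any smooth periodic function $F$, a Riemann sum estimate and (\ref{eq:psi}) give
\[
\int F'(\psi)(1-B\sin\psi)\,d\mu=\frac1{|I|}\int_I\frac{d}{dt}F(\psi)\,dt+o(1)=o(1).
\]
Take any sequence of such situations with $n,\Omega\to\infty$ and $\epsilon\to0$. Along a subsequence, $B\to\bar B$ and $\mu\to\bar\mu$ weakly. The signed measure $(1-\bar B\sin\psi)\bar\mu$ has zero derivative, so it is a constant multiple of Lebesgue measure. If $\bar B<1$, this means $\bar\mu=\mu_{\bar B}$. If $\bar B\ge1$, the constant vanishes because $1/|1-\bar B\sin\psi|$ is not integrable. Then $\bar\mu$ is supported on the zeros of $1-\bar B\sin\psi$, which lie in $(0,\pi)$.

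In either case $\bar\mu$ has no mass at $0$ or $\pi$, the only discontinuities of $W$ and $\sgn\sin$. By (\ref{eq:order}), $\sgn(\theta_i-\theta_j)=\sgn(v_j-v_i)\sgn(\sin\psi)$ at all but a fraction $o(1)$ of the spikes. Since the sequence was arbitrary, the increments in $I$ sum to
\[
\epsilon R|I|+o(\sigma)
\]
uniformly, where $R$ is the rate multiplying $\sigma$ in (\ref{eq:wstep}) or (\ref{eq:bstep}). For $b_i$ with $B>1$, this expression is a lower bound. The same estimate is trivial for $|I|<\sqrt T$.

It remains to include the projection. If a weight $w$ is never truncated at $\wmax$ during the epoch, then $w'\ge w+\sigma R-o(\sigma)$. Otherwise, summing from the last such truncation gives $w'\ge\wmax+\min(0,\sigma R)-o(\sigma)$. Since $w'\ge\wmin$, both cases imply $w'\ge\mathcal P(w+\sigma R)-o(\sigma)$. The upper estimate is symmetric.
\end{proof}

The lemma says nothing about synapses with $v_j\approx v_i$. The proofs below allow these to move in either direction.

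\section{Networks of Arbitrary Architecture}\label{sec:general}

\begin{theorem}\label{th:general}
Assume (A1)--(A4), let $0\le\lambda<1$, and fix $\eta>0$. The initial weights may be unequal.
\begin{itemize}
\item[(a)] If initially $B\ge B_*+\eta$, then $\liminf_{t\to\infty}B(t)\ge\Bmax-o(1)$. If in addition $\Bmax\ge1+\eta$, the network is entrained. For $\lambda=0$, the condition on the initial value of $B$ is unnecessary.
\item[(b)] If initially $b_i\le B_*-\eta$ for all $i\in S$, these weights eventually stay below $\wmin+o(1)$, and the network slips.
\end{itemize}
\end{theorem}

By Corollary~\ref{cor:lock}, entrainment is impossible when $\Bmax\le1-\eta$. Apart from this borderline, balanced STDP succeeds whenever success is possible.

\begin{proof}
(a) Consider an epoch with $B\ge B_*+\eta/2$. By Lemma~\ref{lem:H}, both $H(B)$ and $\beta(B)-\lambda$ are at least a fixed $c_1>0$. Put $d_{ji}=\wmax-w_{ji}$ if $v_j\ge v_i$, and $d_{ji}=w_{ji}-\wmin$ otherwise. Define
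\[
G=\frac1n\Bigl[\sum_{i\in S}(\wmax-b_i)+\sum_{(j,i)}d_{ji}|v_j-v_i|\Bigr],
\]
where the last sum is over synapses between oscillators. Taking a maximizer of $B$ as the primed weights in (\ref{eq:diff}) and using $u_i'\le C/n$, we obtain
\begin{equation}\label{eq:gap}
\Bmax-B\le CG .
\end{equation}

Now take the weights at the end of the epoch as the primed weights. By Lemma~\ref{lem:syn}, a synapse with $|v_j-v_i|\ge\delta/n$ moves in the direction of $\sgn(v_j-v_i)$ by at least
\[
\min(c_1\sigma,d_{ji})-o(\sigma)\ge c_1\sigma d_{ji}/\wmax-o(\sigma).
\]
The same bound holds for the increase of $b_i$, with $\wmax-b_i$ in place of $d_{ji}$. The remaining synapses contribute $O(\sigma\delta)$ to (\ref{eq:diff}) and $O(\delta)$ to $G$. Using $u_i'\ge c/n$, $\sum_j|v_j-v_i|\le C$, and (\ref{eq:gap}), we conclude that
\[
B'-B\ge\sigma\bigl[c(\Bmax-B)-C\delta-o(1)\bigr],
\]
where $c$ and $C$ do not depend on $\delta$.

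Given $0<\xi<\eta/4$, choose $\delta$ with $C\delta<c\xi/4$. Whenever $B_*+\eta/2\le B\le\Bmax-\xi$, an epoch increases $B$ by at least $c\xi\sigma/2$. Any epoch changes $B$ by $O(\sigma)$, and $\Bmax\ge B_*+\eta$. Hence $B$ never falls below $B_*+\eta/2$, and after finitely many epochs it stays above $\Bmax-2\xi$. Corollary~\ref{cor:lock} gives entrainment. If $\lambda=0$, then $B_*=0$, and $B\ge c$ holds for all admissible weights by Lemma~\ref{lem:mix}.

(b) Let $\hat b=\max_ib_i$, so that $B\le\hat b$. While $\hat b\le B_*-\eta/2$, we have $H(B)\le-c$, and (\ref{eq:bstep}) gives $\hat b'\le\max(\wmin,\hat b-c\sigma)+o(\sigma)$. Thus $\hat b$ decreases to $\wmin+o(1)$ and stays there. Corollary~\ref{cor:lock} applies again.
\end{proof}

For $\lambda>0$ and equal initial weights, Theorem~\ref{th:general} places the transition between $B_*$ and $B_*w_c$. These values can be exponentially far apart. We next locate the transition for layered networks.

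\section{Layered Networks}\label{sec:layered}

\subsection{Setup}

A network is \emph{layered} if its oscillators are partitioned into a fixed number $L\ge2$ of sets $V_1=S,V_2,\dots,V_L$ with the following properties.
\begin{itemize}
\item There is no synapse from $V_m$ to $V_h$ if $m<h-1$.
\item For $m\ne h$, every oscillator in $V_h$ receives $(q_{hm}+o(1))n$ synapses from $V_m$. The matrix $(q_{hm})$ is fixed and irreducible, and $q_{h,h-1}>0$ for $h\ge2$.
\end{itemize}
Thus $V_h$ is the shell at distance $h$ from the pacemaker, as in Kori and Mikhailov (2006). A synapse between oscillators is \emph{forward} if it leads to the next layer, \emph{backward} if it leads to an earlier layer, and \emph{lateral} otherwise. Lateral synapses are unrestricted, apart from (A1). In this section, all initial weights equal $w_0\in[\wmin,\wmax]$.

For $f,r>0$, consider the Markov chain on layers that jumps from $h$ to $h-1$ at rate $fq_{h,h-1}$ and from $h$ to $m>h$ at rate $rq_{hm}$. Let $\Pi(f/r)$ be its stationary probability of layer 1. We measure the strength of feedback by
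\[
\chi=\max\left\{1,\ \frac{\max_h\sum_{m>h}(m-h)q_{hm}}{\min_{h\ge2}q_{h,h-1}}\right\}.
\]
The function $\Pi$ is increasing, and
\begin{equation}\label{eq:Pi}
1-\chi/\rho\le\Pi(\rho)\le\rho^{L-1}\Pi(1)\qquad(\rho\ge1).
\end{equation}
The lower bound holds because the mean drift of the layer index vanishes in equilibrium. For the other claims, recall the Markov chain tree theorem (Anantharam and Tsoucas, 1989). It states that the stationary probability of a state is proportional to the sum, over spanning trees directed toward that state, of the products of their rates. The only such tree for layer 1 consists of the jumps $h\to h-1$. Hence $1/\Pi(\rho)$ is a polynomial in $1/\rho$ of degree at most $L-1$ with nonnegative coefficients, which proves both claims.

\begin{lemma}\label{lem:layer}
There are $c,\xi_0>0$ with the following property. Suppose that the weights are admissible and that all pacemaker, forward, and backward weights are within $\xi\le\xi_0$ of $b$, $f$, and $r\in[\wmin,\wmax]$, respectively. Then, for any lateral weights,
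\[
B=b\,\Pi(f/r)+O(\xi)+o(1),
\]
and $v_j-v_i\ge c/n$ whenever $j$ lies in an earlier layer than $i$.
\end{lemma}

\begin{proof}
Let $-\hat M$ generate the chain on layers, and put $\hat B=b\Pi(f/r)$. Choose $\hat v$ with $(\hat M\hat v)_1=b-\hat B$ and $(\hat M\hat v)_h=-\hat B$ for $h\ge2$. Started at $h\ge2$, the chain stays in layers $h,\dots,L$ until it hits $h-1$. The mean time for this is at least $1/(fq_{h,h-1})$. By Dynkin's formula,
\[
\hat v_{h-1}-\hat v_h\ge\frac{\hat B}{fq_{h,h-1}}\ge c .
\]
Set $\tilde v_i=\hat v_h/n$ for $i\in V_h$. Lateral synapses do not contribute to $M\tilde v$, so $(M\tilde v)_i=b_i-\hat B+O(\xi)+o(1)$. Averaging with $u$ gives the formula for $B$. Consequently $M(v-\tilde v)=O(\xi)+o(1)$. Lemma~\ref{lem:mix} gives $\osc(v-\tilde v)\le(C\xi+o(1))/n$, which proves the ordering.
\end{proof}

In particular, (\ref{eq:wc}) tends to $1/\Pi(1)$. For layered networks, we use $w_c$ for this limit.

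Let $B(s)$ be the actual collective coupling in epoch $s$. Define three sequences by $b(0)=f(0)=r(0)=w_0$ and
\begin{equation}\label{eq:three}
\begin{aligned}
b(s+\sigma)&=\mathcal P\bigl(b(s)+\sigma H(B(s))\bigr),\\
f(s+\sigma)&=\mathcal P\bigl(f(s)+\sigma[\beta(B(s))-\lambda]\bigr),\\
r(s+\sigma)&=\mathcal P\bigl(r(s)-\sigma[\beta(B(s))+\lambda]\bigr).
\end{aligned}
\end{equation}
Since $\mathcal P$ is monotone, $f\ge r$ at all times.

\begin{lemma}\label{lem:track}
Fix $s_1$. If $s\le s_1$ and $B\le1$ in all epochs before $s$, then the pacemaker, forward, and backward weights are within $o(1)$ of $b(s)$, $f(s)$, and $r(s)$, respectively. Moreover,
\begin{equation}\label{eq:closure}
B(s)=b(s)\,\Pi\bigl(f(s)/r(s)\bigr)+o(1).
\end{equation}
\end{lemma}

\begin{proof}
The initial discrepancy is $O(\epsilon)$. While it is at most $\xi_0$, Lemma~\ref{lem:layer} allows us to apply Lemma~\ref{lem:syn} to all three classes of synapses. Since $\mathcal P$ is 1-Lipschitz, an epoch increases the discrepancy by $o(\sigma)$. There are at most $s_1/\sigma$ epochs, so it remains $o(1)$. Lemma~\ref{lem:layer} then gives (\ref{eq:closure}).
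\end{proof}

\subsection{Excess of Depression}

For $\lambda>0$ and small $B$, all three weights in (\ref{eq:three}) decay. The backward synapses reach the lower bound slightly before the forward ones, at a slow time close to $w_0/\lambda$ when $\wmin$ is small. The pacemaker synapses decay at the smaller rate $\lambda\kappa$ and still have weight close to $(1-\kappa)w_0$ at that time. This motivates the definition
\begin{equation}
w_*=\frac{B_*}{1-\kappa}.
\end{equation}

\begin{theorem}\label{th:ltd}
Let $0<\lambda<1$ and $\eta>0$. There is a constant $K$, depending only on $\lambda$, $\tau$, and $\eta$, such that the following holds under (A1)--(A4) for every layered network with equal initial weights $w_0$.
\begin{itemize}
\item[(a)] Suppose that $\wmax\Pi(\wmax/\wmin)>1$. If
\[
w_0\ge w_*+\eta\qquad\text{and}\qquad w_0^2\ge K\chi\,\wmin w_c ,
\]
the network is entrained. Eventually, the mean forward weight stays within $o(1)$ of $\wmax$ and the mean backward weight within $o(1)$ of $\wmin$.
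\item[(b)] Suppose that $\wmin<B_*$. The network slips in each of the following cases:
\[
\text{(i)}\ \ w_0\le w_*-\eta\ \text{ and }\ w_c\ge KL;\qquad
\text{(ii)}\ \ w_0^2\le\frac{\wmin w_c}{KL}.
\]
\end{itemize}
\end{theorem}

The first hypothesis of (a) says that the most feedforward admissible network is locked. By (\ref{eq:Pi}), it holds if $\wmax>1+\chi\wmin$.

\begin{proof}
(a) Put $\eta'=\min\{(1-\kappa)\eta/2,\ 1-B_*\}$. We claim that $B(s)\ge B_*+\eta'$ for some $s\le w_0/\lambda+1$. Suppose not. Then $B<1$ in all these epochs, and Lemma~\ref{lem:track} applies. Since $B(0)=w_0/w_c+o(1)$, we have $w_0\le w_c$. For $K\ge2$, it follows that $w_0\ge w_0^2/w_c\ge2\wmin$.

The weight $r$ decreases at a rate between $\lambda$ and 2. It therefore first equals $\wmin$ at a slow time $s_*$ with
\[
w_0/4\le s_*\le w_0/\lambda+\sigma .
\]
Lemma~\ref{lem:H} gives $H\ge-\lambda\kappa$, so
\begin{equation}\label{eq:blower}
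b(s)\ge(1-\kappa)w_0-o(1)\qquad(s\le s_*).
\end{equation}
Because $f\ge r$, (\ref{eq:closure}) gives $B(s)\ge(1-\kappa)w_0/w_c-o(1)$ in this period.

In each step before the last, $r$ falls by $\sigma(\beta+\lambda)$, while $f$ falls by at most $\sigma\lambda$. Using $\beta(B)\ge2B/\pi$, we obtain
\[
f(s_*)-r(s_*)\ge\frac{(1-\kappa)w_0^2}{2\pi w_c}-o(1).
\]
Since $r(s_*)=\wmin$, the hypothesis on $w_0^2$ yields $f(s_*)/r(s_*)\ge(1-\kappa)K\chi/(2\pi)$. For large $K$, equations (\ref{eq:Pi}), (\ref{eq:closure}), and (\ref{eq:blower}) now give
\[
B(s_*)\ge\bigl(B_*+(1-\kappa)\eta\bigr)\left(1-\frac{2\pi}{(1-\kappa)K}\right)-o(1)>B_*+\eta' .
\]
This contradiction proves the claim.

By Lemma~\ref{lem:layer}, $\Bmax\ge\wmax\Pi(\wmax/\wmin)-o(1)$, which exceeds 1 by a fixed amount. The proof of Theorem~\ref{th:general}(a) can be started in any epoch. Hence the network is entrained, and eventually $B\ge\Bmax-o(1)$.

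At such a late time, let $w^\circ$ be obtained from the actual weights by setting pacemaker and forward weights to $\wmax$ and backward weights to $\wmin$. Apply (\ref{eq:diff}) with $w^\circ$ as the unprimed weights and the actual weights as the primed ones. By Lemma~\ref{lem:layer}, every term is nonpositive, and
\[
\frac{c}{n^2}\sum_{(j,i)}|w_{ji}-w^\circ_{ji}|\le B(w^\circ)-B\le\Bmax-B=o(1).
\]
There are at least $cn^2$ forward and $cn^2$ backward synapses, so the statement about the means follows.

(b) Choose $\xi\in(0,1/2]$ with $2\xi w_*\le(1-\kappa)\eta/2$, and put $\zeta=3w_0/w_c$. In case (i), $L\zeta\le3w_*/K$. In case (ii), $L\zeta\le3/K$ because $w_0\ge\wmin$. We can thus take $K$ so large that $K\lambda\kappa\ge12$, $\zeta<1$, and
\[
H\le-(1-\xi)\lambda\kappa\ \text{ on }[0,\zeta],\qquad
\frac{\lambda}{\lambda+3L\zeta}\ge1-\xi .
\]
Set $s_1=w_0/(\lambda+3L\zeta)$ in case (i) and $s_1=\wmin/(2L\zeta)$ in case (ii).

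We show by induction that $B(s)\le\zeta$ for $s\le s_1$. If this holds in all epochs before $s$, then (\ref{eq:three}) gives
\begin{gather}
b(s)\le\max\{\wmin,\ w_0-(1-\xi)\lambda\kappa s\},\label{eq:bupper}\\
f(s)-r(s)\le2\zeta s,\qquad r(s)\ge\max\{\wmin,\ w_0-(\lambda+\zeta)s\}.\nonumber
\end{gather}
In both cases, the choice of $s_1$ ensures $r(s)\ge2L\zeta s$. Hence $f/r\le1+1/L$. By (\ref{eq:Pi}) and (\ref{eq:closure}), $B(s)\le e\,w_0/w_c+o(1)<\zeta$, which completes the induction.

Now evaluate (\ref{eq:bupper}) in the last epoch with $s\le s_1$. In case (i), the second entry of the maximum is, up to $O(\sigma)$, at most
\[
w_0\bigl(1-(1-\xi)^2\kappa\bigr)\le B_*-(1-\kappa)\eta/2 .
\]
In case (ii), we have $s_1\ge Kw_0/6$, and this entry is at most $O(\sigma)$. Since $\wmin<B_*$, all pacemaker weights are now below $B_*$ by a fixed amount. The proof of Theorem~\ref{th:general}(b), started in this epoch, shows that the network slips.
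\end{proof}

Taking $\wmin$ small in Theorem~\ref{th:ltd} gives the following statement.

\begin{corollary}\label{cor:depth}
Let $0<\lambda<1$, $\eta>0$, and $\wmax>1$. Fix a layered architecture and a common initial weight $0<w_0\le\wmax$. For all sufficiently small $\wmin>0$, and under (A1)--(A4), the network is entrained if $w_0\ge w_*+\eta$. It slips if $w_0\le w_*-\eta$ and $w_c\ge KL$.
\end{corollary}

\subsection{Deep Chains and Random Networks}\label{sub:examples}

In the two examples below, synapses are placed independently. Chernoff bounds on degrees and on numbers of common neighbors show that the networks are layered and satisfy (A1) with probability tending to one.

First take $L$ layers of equal size, with the pacemaker projecting to all of the first layer. Connect each layer to the next with probability $p$ and to the preceding one with probability $\chi p\le1$, where $\chi>1$. The stationary probabilities of successive layers have ratio $\chi$, so
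\[
w_c=1+\chi+\dots+\chi^{L-1}.
\]
Let $\lambda>0$ and let $L$ be large. For fixed $\wmin<B_*$ and any $\wmax\ge w_0$, Theorem~\ref{th:ltd} gives slipping for $w_0\le c\chi^{L/2}/\sqrt L$ and entrainment for $w_0\ge C\chi^{L/2}$, with $c$ and $C$ independent of $L$. STDP thus halves the exponential rate. If instead $\wmin\le c\chi^{-L}$ and $\wmax>1$, the transition occurs within $\eta$ of $w_*$.

Next connect each ordered pair of neurons, including the pacemaker, with a fixed probability $p\in(0,1)$. This is the dense version of the random network of Masuda and Kori. Here $L=2$, $q_{21}=p^2$, and $q_{12}=p(1-p)$, so $w_c=1/p$. In their units $g=\langle k\rangle w$, the frozen threshold is $g_c\sim n$. Under the conditions of Corollary~\ref{cor:depth} and for small $p$, the threshold with STDP is
\[
g_{c-stdp}\simeq\frac{B_*}{1-\kappa}\,\langle k\rangle .
\]
Their learning window gives $B_*\approx0.095$ and $w_*\approx0.14$. For $n=100$ and $\langle k\rangle=10$, the two formulas give $100$ and $1.4$, compared with the simulated values $100.7$ and $0.9$. The comparison is only indicative, because those simulations are not in the regime (A1)--(A4).

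\subsection{Excess of Potentiation and Symmetric Learning Window}

For two neurons, the threshold vanishes whenever $\lambda\le0$. In a deep network, an excess of LTP has the opposite effect.

\begin{theorem}\label{th:ltp}
Assume (A1)--(A4) and equal initial weights. The network slips for every $w_0$ in each of the following cases.
\begin{itemize}
\item[(a)] The network is layered, $-1<\lambda<0$, and $\wmax\le|\lambda|w_c/(9L)$.
\item[(b)] The architecture is arbitrary, $W$ is replaced by a continuous even function on $[-\pi,\pi]$ with $W(0)>0$, and $\wmax\le(1-\eta)w_c$ for a fixed $\eta>0$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Put $\zeta=|\lambda|/(3L)$, so that $\zeta\ge3\wmax/w_c$. If $B\le\zeta$ in all epochs before $s$, then
\[
f(s)\le\min\{\wmax,\ w_0+(|\lambda|+\zeta)s\},\qquad
r(s)\ge\min\{\wmax,\ w_0+(|\lambda|-\zeta)s\}.
\]
Hence $f/r\le(3L+1)/(3L-1)\le1+1/L$, and (\ref{eq:Pi}) and (\ref{eq:closure}) give $B(s)\le e\,\wmax/w_c+o(1)<\zeta$. By induction, $B\le\zeta$ on any fixed interval of slow time. All three drifts in (\ref{eq:three}) are then bounded below by a positive constant. After a bounded slow time, $b=f=r=\wmax$.

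Suppose that the three classes of weights start an epoch within a small fixed $\xi$ of $\wmax$. Lemma~\ref{lem:layer} gives the ordering of the layers and $B\le\zeta$. By Lemma~\ref{lem:syn}, each of these weights ends the epoch at or above $\min(\wmax,w+c\sigma)-o(\sigma)\ge\wmax-\xi$. Thus $B\le\zeta<1$ forever, and Corollary~\ref{cor:lock} applies.

(b) Lemma~\ref{lem:phase} uses only the boundedness of $W$. Since $\osc\theta\le C/n$, every update of a synapse between oscillators during an epoch is $(2\pi\epsilon/\Omega)(W(0)+o(1))$. These weights therefore remain within $o(1)$ of a common value while they rise to $\wmax$, and then they stay there. By (\ref{eq:diff}) and (\ref{eq:wc}), $B\le\wmax/w_c+o(1)\le1-\eta/2$ for all time. Corollary~\ref{cor:lock} completes the proof.
\end{proof}

For the chain of section~\ref{sub:examples}, fix bounds with $\wmax>1+\chi\wmin$. Balanced STDP then entrains chains of every depth by Theorem~\ref{th:general}. Any fixed excess of LTP fails in all sufficiently deep ones.

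\section{Discussion}

We have shown that the gain from STDP observed by Masuda and Kori can be arbitrarily large in dense networks. Two mechanisms are involved. Once the collective coupling exceeds the two-neuron threshold, every synapse with an appreciable effect on it moves in the favorable direction. This mechanism works in any architecture satisfying (A1), and for balanced STDP it works from the start.

The second mechanism has no counterpart for a single oscillator driven by a pacemaker. With an excess of LTD, forward and backward synapses both decay, and the weak causal bias opens only a small gap between them. However, the collective coupling depends on their ratio. As the backward weights approach the lower bound, a small gap becomes a large ratio. An excess of LTP drives both classes to the upper bound, where the gap is erased.

Our assumptions limit these conclusions in several ways. The positive lower bound keeps the oscillators together, and we have not treated $\wmin=0$, the value in the original simulations. We have also not treated sparse networks, initial phases spread over the whole circle, or heterogeneous natural frequencies. The required values of $n$, $\Omega$, and $\epsilon$ depend on the architecture and on $\wmin$. In addition, the asymmetric rule must resolve the order of spikes separated by a phase of order $1/n$. Delays or a smoothed learning window could change the outcome, as they can decouple synchronous neurons (Lubenov and Siapas, 2008).

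It remains open whether the bound $w_*$ holds without the layered structure. Our proof needs this structure to keep the firing order of the layers fixed within each half of a beat while the weights decay.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Anantharam V, Tsoucas P (1989) A proof of the Markov chain tree theorem. {\it Stat. Probab. Lett.} 8:189--192.
\item Bi G, Poo M (1998) Synaptic modifications in cultured hippocampal neurons: dependence on spike timing, synaptic strength, and postsynaptic cell type. {\it J. Neurosci.} 18:10464--10472.
\item Cao X-R (2007) Stochastic Learning and Optimization: A Sensitivity-Based Approach. Springer, New York.
\item Gushchin A, Mallada E, Tang A (2016) Phase-coupled oscillators with plastic coupling: synchronization and stability. arXiv:1602.07012.
\item Ha S-Y, Noh SE, Park J (2016) Synchronization of Kuramoto oscillators with adaptive couplings. {\it SIAM J. Appl. Dyn. Syst.} 15:162--194.
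\item Howard RA (1960) Dynamic Programming and Markov Processes. MIT Press, Cambridge, MA.
\item Kori H, Kawamura Y, Nakao H, Arai K, Kuramoto Y (2009) Collective-phase description of coupled oscillators with general network structure. {\it Phys. Rev. E} 80:036207.
\item Kori H, Mikhailov AS (2004) Entrainment of randomly coupled oscillator networks by a pacemaker. {\it Phys. Rev. Lett.} 93:254101.
\item Kori H, Mikhailov AS (2006) Strong effects of network architecture in the entrainment of coupled oscillator systems. {\it Phys. Rev. E} 74:066115.
\item Kozloski JR, Cecchi GA (2008) Topological effects of synaptic time dependent plasticity. arXiv:0810.0029.
\item Lubenov EV, Siapas AG (2008) Decoupling through synchrony in neuronal circuits with propagation delays. {\it Neuron} 58:118--131.
\item Markram H, L\"ubke J, Frotscher M, Sakmann B (1997) Regulation of synaptic efficacy by coincidence of postsynaptic APs and EPSPs. {\it Science} 275:213--215.
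\item Masuda N, Kawamura Y, Kori H (2009) Analysis of relative influence of nodes in directed networks. arXiv:0907.0901.
\item Masuda N, Kori H (2007) Formation of feedforward networks and frequency synchrony by spike-timing-dependent plasticity. {\it J. Comput. Neurosci.} 22:327--345. arXiv:1207.2816.
\item Picallo CB, Riecke H (2011) Adaptive oscillator networks with conserved overall coupling: sequential firing and near-synchronized states. {\it Phys. Rev. E} 83:036206.
\item Takahashi YK, Kori H, Masuda N (2009) Self-organization of feedforward structure and entrainment in excitatory neural networks with spike-timing-dependent plasticity. {\it Phys. Rev. E} 79:051904.
\item Yoon J, Kuehn C (2026) Stability of phase-locked states in signed Kuramoto networks: structure versus adaptation. arXiv:2602.11981.
\end{list}

\end{document}
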